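\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\rr}{\mathrm{r}}
\newcommand{\acro}[1]{\texttt{#1}}
\newcommand{\LT}{\mathcal{L}^2_T}
\newcommand{\Hinf}{\mathcal{H}_\infty}
\newcommand{\Htwo}{\mathcal{H}_2}
\newcommand{\CS}{\mathcal{C}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{A time domain dominance theorem for model order reduction of scalar relaxation systems, with norm-wise extensions to multiple inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

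\begin{document}
\maketitle

\begin{abstract}
The error of a reduced order model depends on the input and on the length of the simulation, so different reduction methods may be expected to win in different situations. We show that a single family of models covers all situations for single-input single-output relaxation systems (symmetric negative definite state matrix, collocated input and output) with zero initial conditions. Given any real linear time-invariant reduced model of order $n$, stable or not, we construct a model of order $n$ whose $\mathcal L^2$ output error is no larger, for every input and on every interval $[0,T]$. The new model is again a relaxation system and matches $2n+1$ moments in the closed right half-plane, infinity included. Unless the two models coincide, the error decreases by a uniform factor. Conversely, no such moment matching model can be improved in this sense. It follows that optimal models with finite nonzero error match moments for any prescribed set of inputs, time horizon or frequency weight. For multi-input multi-output relaxation systems the input-wise statement fails. There we prove that every stable reduced model can be replaced by a relaxation model without increasing the order or the $\Hinf$-error, and likewise for the $\Htwo$-error.
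\end{abstract}

\section{Introduction}\label{sec:intro}
Let a full order model (\acro{FOM}) with scalar input $u$ and scalar output $y$ be given by
\begin{equation}\label{eq:fom}
 \dot x(t)=Ax(t)+bu(t),\quad x(0)=0\in\R^N,\qquad y(t)=cx(t)+du(t).
\end{equation}
By a reduced order model (\acro{ROM}) of order $n$, $0\le n<N$, we mean any real system
\begin{equation}\label{eq:rom}
 \dot x_\rr(t)=A_\rr x_\rr(t)+b_\rr u(t),\quad x_\rr(0)=0\in\R^n,\qquad y_\rr(t)=c_\rr x_\rr(t)+d_\rr u(t).
\end{equation}
It need not be stable, minimal or obtained by projection. The transfer functions are denoted by $G$ and $G_\rr$, and models with the same transfer function are identified. We measure the reduction error $y-y_\rr$ in the $\mathcal L^2$-norm on $[0,T]$, written $\|\cdot\|_{\LT}$.

Liljegren-Sailer \cite{LS} derived a bound for this error that adapts to the input. It is built on the steady-state response to a signal generator, that is, on the mismatch of certain moments. In his experiments, Balanced Truncation (\acro{BT}) and Singular Perturbation Approximation have the same a priori bound but different errors. Once errors are compared input by input, a question arises that precedes the choice of a bound or a norm: which \acro{ROM}s are worth using at all? We say that a model with output $\hat y$ \emph{dominates} \eqref{eq:rom} \emph{with factor} $\theta\le 1$ if
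\begin{equation}\label{eq:dom}
 \|y-\hat y\|_{\LT}\le\theta\,\|y-y_\rr\|_{\LT}\qquad\text{for all $T>0$ and all $u\in\mathcal L^2(0,T)$.}
\end{equation}
A \acro{ROM} of order $n$ is called \emph{admissible} if no other \acro{ROM} of order $n$ dominates it. In this paper, we determine all admissible \acro{ROM}s for the following class of systems, which includes RC networks and discretized diffusion equations with collocated actuator and sensor.

\begin{assum}\label{ass}
The \acro{FOM} is a minimal single-input single-output relaxation system \cite{Wil}, i.e., $A=A^T$ is negative definite and $c=b^T$. No sign is imposed on $d$. Thus
\begin{equation}\label{eq:G}
 G(s)=d+\sum_{j=1}^N\frac{r_j}{s+\lambda_j},\qquad r_j>0,\quad 0<\lambda_1<\dots<\lambda_N .
\end{equation}
\end{assum}

Let $\HH=\{\mathrm{Re}\,s\ge0\}\cup\{\infty\}$. A \emph{moment matching model of order $n$} is a \acro{ROM} $\hat G$ of order $n$ such that $G-\hat G$ vanishes at $2n+1$ \emph{nodes} in $\HH$, which are counted with multiplicity and closed under conjugation. For finite nodes this means that the model has no steady-state error for a signal generator of dimension $2n+1$ without decaying modes \cite{Ast}. The generator of the truncated Fourier series in \cite{LS} is an example.

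Our main result (Theorem~\ref{thm:main}) states that, under Assumption~\ref{ass}, every \acro{ROM} is dominated by a moment matching model of the same order, and that the moment matching models are exactly the admissible ones. These models are themselves relaxation systems. Hence stability and structure can be enforced on any \acro{ROM} without a loss of accuracy for any input. Unstable poles give no advantage even on short time intervals, and each pair of complex poles wastes a state. For several inputs and outputs the input-wise statement is false, but the structure can still be enforced at no cost in the $\Hinf$-norm and, separately, in the $\Htwo$-norm (Theorem~\ref{thm:mimo}).

Earlier results relate interpolation to optimality one criterion at a time. $\Htwo$-optimal models interpolate at the mirror images of their poles \cite{ML,GAB}. The first-order conditions for frequency-weighted $\Htwo$-approximation concern a transformed function in place of $G$ \cite{BBG}. For the $\Hinf$-norm, $2n+1$ nodes in the open right half-plane together with an error of constant modulus are sufficient for optimality \cite{Tre}, and the method of \cite{FBG13} is designed around this fact. Almost every \acro{ROM} is an interpolant if nodes may lie anywhere in $\C$ \cite{GVV}, but this does not compare errors. Technically, the closest work is the error analysis of rational interpolants of Markov functions by Gonchar, Braess, and Beckermann, Bisch and Luce \cite{Gon,Bra,BBL}. In particular, \cite[Corollary~2.2]{BBL} compares two nested interpolants on the real axis. To our knowledge, the comparison with an arbitrary model of the same order, on the whole half-plane and with constant one, is new, and so is the multi-input multi-output result.

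Section~\ref{sec:mm} collects the required facts on moment matching. In Section~\ref{sec:fact} we factorize the error of an arbitrary \acro{ROM}. The dominance theorem and its consequences are proven in Section~\ref{sec:main}. Section~\ref{sec:mimo} treats several inputs and outputs, and Section~\ref{sec:ex} gives an example in which \acro{BT} is not admissible.

\section{Results for moment matching}\label{sec:mm}
We work in the variable $z=(1+s)/(1-s)$, which maps $\HH$ onto $\EE=\{|z|\ge1\}\cup\{\infty\}$ and preserves the degree of rational functions. The functions $G$, $G_\rr$, $\hat G$ become $g$, $g_\rr$, $\hat g$, and the errors are $e=g-g_\rr$ and $\hat e=g-\hat g$. By \eqref{eq:G},
\begin{equation}\label{eq:g}
 g(z)=g(\infty)+\sum_{j=1}^N\frac{\mu_j}{z-\tau_j},\qquad
 \tau_j=\frac{1-\lambda_j}{1+\lambda_j}\in(-1,1),\qquad \mu_j=\frac{2r_j}{(1+\lambda_j)^2}>0 .
\end{equation}
The same formulas show that a simple stable real pole of any system is mapped into $(-1,1)$ and keeps the sign of its residue.

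\subsection{Two inequalities for Cauchy sums}
For points $\tau_1,\dots,\tau_M\in(-1,1)$ and scalar or vector-valued weights $a_j$, we write
\[
 \CS[a_j](z)=\sum_{j=1}^M\frac{a_j}{z-\tau_j}.
\]

\begin{lem}\label{lem:cs}
Let $z\in\C$ with $|z|\ge1$.
\begin{enumerate}[i)]
\item If $0\le a_j\le a_j'$ for all $j$, then $|\CS[a_j](z)|\le|\CS[a'_j](z)|$, with equality only if $a_j=a_j'$ for all $j$. In particular, $\CS[a_j'](z)\ne0$ unless all $a_j'$ vanish.
\item If $f_j\in\R$ and $h_j\in\R^2$, and neither family vanishes identically, then
\[
 \|\CS[f_jh_j](z)\|^2\le|\CS[f_j^2](z)|\;|\CS[\|h_j\|^2](z)|
\]
in the Euclidean norm. Equality implies $h_i^Th_j=\kappa f_if_j$ for all $i,j$ and some $\kappa>0$.
\end{enumerate}
\end{lem}
\begin{proof}
With $\epsilon=\pm1$ chosen such that $\epsilon(\tau_i+\tau_j)\ge0$, we have
\[
 \mathrm{Re}\big((z-\tau_i)(\bar z-\tau_j)\big)=|z|^2-(\tau_i+\tau_j)\,\mathrm{Re}\,z+\tau_i\tau_j\ge(|z|-\epsilon\tau_i)(|z|-\epsilon\tau_j)>0 .
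\]
Hence all numbers $K_{ij}=\mathrm{Re}\big((z-\tau_i)^{-1}(\bar z-\tau_j)^{-1}\big)$ are positive. Part i) follows from $|\CS[a_j](z)|^2=\sum_{i,j}K_{ij}a_ia_j$. The left-hand side in ii) equals
\[
 \sum_{i,j}K_{ij}\,f_if_j\,h_i^Th_j\le\Big(\sum_{i,j}K_{ij}f_i^2f_j^2\Big)^{1/2}\Big(\sum_{i,j}K_{ij}(h_i^Th_j)^2\Big)^{1/2}.
\]
Now use $(h_i^Th_j)^2\le\|h_i\|^2\|h_j\|^2$ and the equality case of the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Error of a moment matching model}
Fix an order $k<N$. In the variable $z$, a choice of $2k+1$ nodes corresponds to a real polynomial $w$ with
\begin{equation}\label{eq:w}
 \deg w\le2k+1,\qquad w(0)>0,\qquad w(z)\neq0\ \text{ for }|z|<1 .
\end{equation}
The nodes are the roots of $w$, together with $z=\infty$ taken $2k+1-\deg w$ times. Put $\nu_j=\mu_j/w(\tau_j)>0$. Let $q$ be the monic polynomial of degree $k$ that is orthogonal to all polynomials of lower degree with respect to the weights $\nu_j$ at the points $\tau_1,\dots,\tau_N$. Its roots are simple and lie in $(\tau_N,\tau_1)$. For a polynomial $v$ define
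\[
 Y_v=\CS[\nu_jq(\tau_j)v(\tau_j)],\qquad X=Y_q=\CS[\nu_jq(\tau_j)^2].
\]
The next lemma is classical, see \cite{Gon} and \cite[Section~2]{BBL}. We include a proof since our measure is discrete and nodes may lie at infinity.

\begin{lem}\label{lem:mm}
Let Assumption~\ref{ass} hold and $k<N$. For each $w$ as in \eqref{eq:w} there is exactly one moment matching model of order $k$ with these nodes. Its error has no further zeros in $\EE$, and
\begin{equation}\label{eq:err}
 \hat e=\frac{wX}{q^2},\qquad\quad vX=qY_v\quad\text{whenever }\deg v\le k .
\end{equation}
The model is a relaxation system with $k$ distinct poles in $(-\lambda_N,-\lambda_1)$, positive residues, and feedthrough $\hat d\ge d$.
\end{lem}
\begin{proof}
The quotient $(v(z)q(\tau)-q(z)v(\tau))/(z-\tau)$ is a polynomial in $\tau$ of degree less than $k$. Its orthogonality to $q$ is the identity $vX=qY_v$.

Define $\hat e$ by \eqref{eq:err} and set $\hat g=g-\hat e$. By Lemma~\ref{lem:cs}-i), the only zero of $X$ in $\EE$ is a simple one at infinity. So $\hat e$ is bounded on $\EE$, and its zeros there are exactly the nodes. The choice $v=1$ gives $q\hat g=qg-wY_1$. All residues on the right cancel, so $q\hat g$ is a polynomial, and its degree is at most $k$ because $\hat g$ is bounded at infinity. Thus $\hat g$ is a moment matching model. It is unique, since the difference of two such models has degree at most $2k$ and has $2k+1$ zeros.

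Let $\hat\tau$ be a root of $q$, let $\hat\mu$ be the residue of $\hat g$ at $\hat\tau$, and put $p=q/(z-\hat\tau)$. The function $p^2(g-\hat g)/w=X/(z-\hat\tau)^2$ has all its poles in $(-1,1)$ and is $O(z^{-3})$ at infinity. Its residues therefore sum to zero, which reads
\[
 \hat\mu\,\frac{p(\hat\tau)^2}{w(\hat\tau)}=\sum_{j=1}^N\nu_jp(\tau_j)^2>0 .
\]
Finally, $d-\hat d=\hat e(-1)\le0$, as $w(-1)\ge0$ and $X(-1)<0$.
\end{proof}

\section{Factorization of the reduction error}\label{sec:fact}
We now show that the error of an arbitrary \acro{ROM} has a form close to \eqref{eq:err}. Let $n_{\rm c}$ be the number of conjugate pairs of non-real poles of $G_\rr$, counted with multiplicity. Let $n_-$ be the number of its simple poles in $(-\infty,0)$ with negative residue. We call
\[
 n_{\rm e}=\deg G_\rr-n_{\rm c}-n_-\le n
\]
the \emph{effective order} of the \acro{ROM}. The following lemma is an elementary relative of the factorization of generalized Nevanlinna functions \cite{DLLS}. A similar count of sign changes is used for interpolants in \cite[Lemma~3.1]{FBG12}.

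\begin{lem}\label{lem:fact}
Let Assumption~\ref{ass} hold and $n_{\rm e}\le k<N$. There are real polynomials $v_1,v_2$ of degree at most $k$ with $\rho:=v_1^2+v_2^2\not\equiv0$, a real polynomial $w_0\not\equiv0$ of degree at most $2k+1$, possibly some additional points $\tau_{N+1},\dots,\tau_M\in(-1,1)$, and weights $a_1,\dots,a_M\ge0$, not all zero, such that
\begin{equation}\label{eq:fact}
 \rho\,e=w_0\,\CS[a_j],\qquad\quad \mu_j\,\rho(\tau_j)\le w_0(\tau_j)\,a_j\quad(j=1,\dots,M).
\end{equation}
Here $\mu_j:=0$ for $j>N$.
\end{lem}
\begin{proof}
Append the $n_-$ poles with negative residue to the list of the $\tau_j$, as far as they are not yet contained in it. Then
\[
 g_\rr=\frac{p}{q_0\,q_{\rm c}}-\CS[\mu_j'],\qquad\mu_j'\ge0,
\]
where the first term has degree $n_{\rm e}+n_{\rm c}$. The monic polynomial $q_{\rm c}$ collects the $2n_{\rm c}$ non-real poles, so that $\deg q_0\le n_{\rm e}-n_{\rm c}$ and $\deg p\le n_{\rm e}+n_{\rm c}$. Since its roots come in conjugate pairs, $q_{\rm c}$ is a sum of two squares of real polynomials of degree at most $n_{\rm c}$. Hence $\rho=q_0^2q_{\rm c}$ has the required form. Moreover,
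\[
 \rho\,e=\CS[\eta_j]+P,\qquad\eta_j=(\mu_j+\mu_j')\,\rho(\tau_j)\ge0,
\]
with a polynomial $P$ of degree at most $2k$. The set $I=\{j:\eta_j>0\}$ is not empty, because $q_0$ has fewer than $N$ roots.

Put $\chi=\prod_{j\in I}(z-\tau_j)$. The real polynomial $F=\chi\rho e$ has degree at most $|I|+2k$. Its values $F(\tau_j)=\eta_j\chi'(\tau_j)$, $j\in I$, alternate in sign along the real line. We can thus pick one root of $F$ in each of the $|I|-1$ open gaps between these points. Let $L$ be the monic polynomial with the picked roots and $w_0=F/L$. Then $\deg w_0\le2k+1$. As the roots of $L$ and $\chi$ interlace, $L/\chi=\CS[a_j]$ with $a_j>0$ for $j\in I$ and $a_j=0$ otherwise. This is the identity in \eqref{eq:fact}. Comparing residues gives $w_0(\tau_j)a_j=\eta_j\ge\mu_j\rho(\tau_j)$.
\end{proof}

\section{Dominance theorem}\label{sec:main}
The polynomial $w_0$ may have roots inside the unit disk, which corresponds to the open left half-plane. We reflect these roots and match moments at the resulting nodes. Lemma~\ref{lem:cs} then compares the two errors.

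\begin{thm}[Dominance of moment matching]\label{thm:main}
Let Assumption~\ref{ass} hold, let $n<N$, and let all initial conditions be zero.
\begin{enumerate}[i)]
\item Let $G_\rr$ be any \acro{ROM} of order $n$ and let $n_{\rm e}\le k<N$, for instance $k=n$. Then there are a moment matching model $\hat G$ of order $k$ and a real, proper, stable rational function $\Delta$ with
\[
 G-\hat G=\Delta\cdot(G-G_\rr),\qquad\theta:=\|\Delta\|_{\Hinf}\le1 .
\]
The model $\hat G$ is a relaxation system and dominates $G_\rr$ with factor $\theta$, i.e., \eqref{eq:dom} holds. Unless $G_\rr=\hat G$, we have $\theta<1$.
\item A \acro{ROM} of order $n$ is admissible if and only if it is a moment matching model of order $n$.
\end{enumerate}
\end{thm}
\begin{proof}
\emph{Construction.} Take the quantities from Lemma~\ref{lem:fact} and set
\[
 \beta(z)=\pm\prod_{\zeta}\frac{z-\zeta}{1-\bar\zeta z},\qquad w=\frac{w_0}{\beta}.
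\]
The product runs over the roots of $w_0$ with $|\zeta|<1$, with multiplicity, and the sign is chosen such that $w(0)>0$. Then $w$ is a real polynomial satisfying \eqref{eq:w}. Let $\hat g$ be the model of Lemma~\ref{lem:mm} for $w$, and put $\nu_j=0$ for $j>N$. We have $|\beta|\le1$ in the unit disk and $|1/\beta|\le1$ on $\EE$. Dividing the inequality in \eqref{eq:fact} by $w(\tau_j)>0$ yields
\begin{equation}\label{eq:weights}
 0\le\nu_j\,\rho(\tau_j)\le\beta(\tau_j)\,a_j\le a_j .
\end{equation}

\emph{Comparison of the errors.} By \eqref{eq:err}, $\rho X^2=q^2(Y_{v_1}^2+Y_{v_2}^2)$, and so $\rho\,\hat e=w\,(Y_{v_1}^2+Y_{v_2}^2)/X$. Together with \eqref{eq:fact}, this gives
\begin{equation}\label{eq:delta}
 \delta:=\frac{\hat e}{e}=\frac1\beta\cdot\frac{Y_{v_1}^2+Y_{v_2}^2}{X\;\CS[a_j]} .
\end{equation}
Apply Lemma~\ref{lem:cs}-ii) with $f_j=\sqrt{\nu_j}\,q(\tau_j)$ and $h_j=\sqrt{\nu_j}\,(v_1(\tau_j),v_2(\tau_j))^T$. Neither family vanishes identically, as $k<N$. Then apply Lemma~\ref{lem:cs}-i) with \eqref{eq:weights}. For finite $z\in\EE$ we obtain
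\begin{equation}\label{eq:chain}
 |Y_{v_1}^2+Y_{v_2}^2|\le|Y_{v_1}|^2+|Y_{v_2}|^2\le|X|\;|\CS[\nu_j\rho(\tau_j)]|\le|X|\;|\CS[a_j]| ,
\end{equation}
and the right-hand side is nonzero. Hence $|\delta|\le1$ on $\EE$. In the variable $s$, the function $\delta$ is a proper, stable rational function $\Delta$ with $\theta\le1$. The signal $y-\hat y$ is the response of $\Delta$ to the input $y-y_\rr$. By causality we may set this input to zero after time $T$, and Plancherel's theorem gives \eqref{eq:dom}.

\emph{Strictness.} Suppose $\theta=1$. Then $|\delta|=1$ at some point of the unit circle, and equality holds there throughout \eqref{eq:chain}. By Lemma~\ref{lem:cs}-i), $a_j=\nu_j\rho(\tau_j)$ for all $j$. Some $a_j$ is positive, so \eqref{eq:weights} gives $\beta(\tau_j)=1$, and $\beta\equiv1$ by the maximum principle. By Lemma~\ref{lem:cs}-ii),
\[
 v_1(\tau)v_1(\tau')+v_2(\tau)v_2(\tau')=\kappa\,q(\tau)q(\tau')\qquad\text{for }\tau,\tau'\in\{\tau_1,\dots,\tau_N\}.
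\]
Both sides have degree at most $k<N$ in each variable, so they agree identically. Thus $\rho=\kappa q^2$ and $\CS[a_j]=\kappa X$. Now \eqref{eq:fact} becomes $e=wX/q^2=\hat e$. This proves i).

\emph{Admissibility.} By i) with $k=n$, an admissible \acro{ROM} is a moment matching model. For the converse we adapt the winding number argument of \cite{Tre}. Let $\hat G$ be a moment matching model of order $n$ that is dominated by a \acro{ROM} $G_\rr$ of order $n$. Then $G-G_\rr$ has finite $\mathcal L^2$-gain, so $e$ has no poles in $\EE$. The steady-state responses to the inputs $\cos\omega t$ show, as $T\to\infty$, that $|e|\le|\hat e|$ on the unit circle.

For $0<\epsilon<1$, the rational function $1-\epsilon e/\hat e$ is therefore finite with positive real part on the circle. By the argument principle it has equally many zeros and poles in $\EE$. Hence $\hat e-\epsilon e$ has $2n+1$ zeros in $\EE$, as $\hat e$ does. The set $\EE$ is compact, and $e$, $\hat e$ are analytic near it. Letting $\epsilon\to1$, Hurwitz's theorem shows that $\hat e-e=g_\rr-\hat g$ either vanishes identically or has at least $2n+1$ zeros. Its degree is at most $2n$, so $g_\rr=\hat g$.
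\end{proof}

Every rigorous upper bound for $\|y-y_\rr\|_{\LT}$ with zero initial conditions, such as the a priori bound of \acro{BT} or the a posteriori bound of \cite{LS}, is inherited by $\hat G$. The theorem also gives the form of the solutions to many optimization problems at once.

\begin{cor}[Optimal models]\label{cor:opt}
Let Assumption~\ref{ass} hold and $n<N$. Consider any of the criteria
\[
 \sup_{u\in\mathcal U}\|y-y_\rr\|_{\LT},\qquad
 \Big(\int_\R|(G-G_\rr)(\iu\omega)|^2\,d\sigma(\omega)\Big)^{1/2},\qquad
 \sup_{\omega\in\R}W(\omega)\,|(G-G_\rr)(\iu\omega)|,
\]
with $0<T\le\infty$, a nonempty set $\mathcal U\subset\mathcal L^2(0,T)$, a positive Borel measure $\sigma$, or a weight $W\ge0$. Its minimum over all \acro{ROM}s of order $n$ is attained by a moment matching model. If the minimum is finite and positive, every minimizer is a moment matching model of order $n$, and hence a stable relaxation system.
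\end{cor}
\begin{proof}
Passing from $G_\rr$ to the model $\hat G$ of Theorem~\ref{thm:main}-i) with $k=n$ multiplies each criterion by at most $\theta$. So it suffices to minimize over moment matching models, and the last claim follows from $\theta<1$. The polynomials \eqref{eq:w} with $w(0)=1$ are the real products $\prod_{i=1}^{2n+1}(1-\xi_iz)$ with $|\xi_i|\le1$, and they form a compact set. By \eqref{eq:err}, $\hat e$ depends continuously on $w$ in the supremum norm on the circle. The criteria are lower semicontinuous in this norm, as suprema of continuous functions or by Fatou's lemma. Hence the minimum is attained.
\end{proof}

The corollary covers a single prescribed input, the induced norm on a finite interval, and weighted or frequency-limited norms. For a discrete measure $\sigma$, it says that a best least-squares fit to exact frequency samples of $G$, if its residual is nonzero, has real stable poles and positive residues without these being imposed.

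A few additional states make the factor $\theta$ as small as desired. This turns the theorem into an a posteriori error bound.

\begin{cor}[A posteriori error bound]\label{cor:post}
Let Assumption~\ref{ass} hold, $\ell\ge1$, $n+\ell<N$, and let
$\theta_\ell:=4\exp\big(-\pi^2\ell/\log(4\lambda_N/\lambda_1)\big)<1$.
Every \acro{ROM} of order $n$ is dominated with factor $\theta_\ell$ by a moment matching model of order $n+\ell$. Its output $\hat y$ satisfies, for all $u$ and $T$,
\[
 \frac{\|\hat y-y_\rr\|_{\LT}}{1+\theta_\ell}\le\|y-y_\rr\|_{\LT}\le\frac{\|\hat y-y_\rr\|_{\LT}}{1-\theta_\ell}.
\]
\end{cor}
\begin{proof}
By Zolotarev's theorem \cite[Section~3]{BT}, there are $p_1,\dots,p_\ell>0$ with $\prod_i\big(\frac{\lambda-p_i}{\lambda+p_i}\big)^2\le\theta_\ell$ for $\lambda\in[\lambda_1,\lambda_N]$. Put $\zeta_i=(1-p_i)/(1+p_i)$. Take Lemma~\ref{lem:fact} for $k=n$, multiply $v_1,v_2$ by $\prod_i(z-\zeta_i)$, and multiply $w_0$ by the square of this product. Then \eqref{eq:fact} holds with $k=n+\ell$. In the proof of Theorem~\ref{thm:main}, $\beta(\tau_j)$ gains the factor
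\[
 \prod_i\Big(\frac{\tau_j-\zeta_i}{1-\zeta_i\tau_j}\Big)^2=\prod_i\Big(\frac{\lambda_j-p_i}{\lambda_j+p_i}\Big)^2\le\theta_\ell\qquad(j\le N).
\]
So \eqref{eq:weights} improves to $\nu_j\rho(\tau_j)\le\theta_\ell a_j$, and \eqref{eq:chain} gives $|\delta|\le\theta_\ell$. The two-sided bound follows from the triangle inequality.
\end{proof}

The domination in Corollary~\ref{cor:post} is the saturation property that hierarchical error estimators assume \cite{HORU}. For nested interpolants and real arguments, an estimate of this kind is given in \cite[Corollary~2.2]{BBL}.

\begin{rem}\label{rem:sign}
The sign condition in \eqref{eq:G} cannot be dropped. The function
\[
 G(s)=1+\frac{81}{s+1}-\frac{64}{s+2}=\frac{(s+10)^2}{(s+1)(s+2)}
\]
has no zero in $\HH$, so the model $G_\rr=0$ of order zero matches no moment there. A dominating constant $\hat d$ would satisfy $\hat d^2\le2\hat d\,\mathrm{Re}\,G(\iu\omega)$ for all $\omega$. Since $G(0)>0>\mathrm{Re}\,G(4\iu)$, this forces $\hat d=0$. Thus $G_\rr$ is admissible.
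\end{rem}

\section{Multi-input multi-output systems}\label{sec:mimo}
In this section, a relaxation system is a real system of the form
\begin{equation}\label{eq:mimo}
 G(s)=D+B^T(sI-A)^{-1}B,\qquad A=A^T\prec0,\quad D=D^T,\quad B\in\R^{N,m}.
\end{equation}
For $m\ge2$, a \acro{ROM} need not be dominated by a relaxation system of the same order. Take $G(s)=I_2/(s+1)$ and the model $G_\rr=\left[\begin{smallmatrix}0&1\\0&1\end{smallmatrix}\right]$ of order zero. Its error annihilates $(1,1)^T$ at $s=0$ and $(1,0)^T$ at $s=\infty$. A dominating constant matrix must share both properties, so it equals $G_\rr$, which is not symmetric. In the two standard system norms, however, the structure still comes at no cost.

\begin{thm}[Structure preservation without loss]\label{thm:mimo}
Let $G$ be as in \eqref{eq:mimo}, and let $G_\rr(s)=D_\rr+C_\rr(sI-A_\rr)^{-1}B_\rr$ be any real, asymptotically stable model of order $n$, not necessarily symmetric.
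\begin{enumerate}[i)]
\item There is a relaxation system $\hat G$ of order at most $n$ with $\|G-\hat G\|_{\Hinf}\le\|G-G_\rr\|_{\Hinf}$ and feedthrough $\hat D\succeq D$.
\item If $D_\rr=D$, there is a relaxation system $\hat G$ of order at most $n$, obtained by Galerkin projection, with $\|G-\hat G\|_{\Htwo}\le\|G-G_\rr\|_{\Htwo}$.
\end{enumerate}
\end{thm}

The models in i) and ii) are different in general.

\subsection{Error in the $\Hinf$-norm}
We use storage functions compatible with a symmetry \cite{Wil}, and Glover's all-pass construction \cite{Glo} for a system with additional ports, as in \cite{KB}. The main point is that symmetrizing the \acro{ROM} doubles its order but creates only $n$ negative directions in the signature of the error system, and that only those count.

\begin{proof}[Proof of Theorem~\ref{thm:mimo}-i)]
Fix $\gamma>\|G-G_\rr\|_{\Hinf}$ and scale both systems such that $\gamma=1$. The function $G-(G_\rr+G_\rr^T)/2$ also has norm less than one. It is realized by
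\[
 \breve A=\diag(A,A_\rr,A_\rr^T),\qquad
 \breve B=\begin{bmatrix}B\\B_\rr/\sqrt2\\C_\rr^T/\sqrt2\end{bmatrix},\qquad
 \breve C=\breve B^TJ,\qquad
 J=\begin{bmatrix}I_N&0&0\\0&0&-I_n\\0&-I_n&0\end{bmatrix},
\]
and a symmetric feedthrough $\breve D$. We have $J\breve A=\breve A^TJ$ and $J^2=I$, and $J$ has exactly $n$ negative eigenvalues. By the bounded real lemma there is $P\succ0$ with
\begin{equation}\label{eq:lmi}
 \begin{bmatrix}\breve A^TP+P\breve A&P\breve B&\breve C^T\\\breve B^TP&-I&\breve D\\\breve C&\breve D&-I\end{bmatrix}\preceq0 .
\end{equation}
A congruence with $\diag(P^{-1}J,I,I)$, followed by an exchange of the last two block rows and columns, shows that $JP^{-1}J$ is a solution as well. By convexity, so are all iterates of $P\mapsto(P+JP^{-1}J)/2$. For $S=JP$ this is the iteration $S\mapsto(S+S^{-1})/2$. It converges to an involution, because $S$ is similar to the invertible symmetric matrix $P^{1/2}JP^{1/2}$. The corresponding limit of $P$ is positive semidefinite and invertible. We may therefore assume that $P\succ0$ solves \eqref{eq:lmi} and $JPJ=P^{-1}$.

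Let $P_0$ be the leading $N\times N$ block of $P$. It is also the leading block of $P^{-1}$, so $P+P^{-1}\succeq2I$ gives $P_0\succeq I$. By Sylvester's law of inertia, the involution $JP$ has the eigenvalue $-1$ with multiplicity $n$. Hence $P-J=J(JP-I)$ has rank $n$. Taking also a principal submatrix of \eqref{eq:lmi} and a Schur complement, we arrive at
\[
 P_0\succeq I,\qquad\rank(P_0-I)\le n,\qquad AP_0+P_0A+BB^T\preceq0 .
\]

Append columns to $B$ to obtain $F$ with $AP_0+P_0A+FF^T=0$. After an orthogonal change of coordinates, $P_0=\diag(\Sigma,I)$ with a diagonal matrix $\Sigma\succ I$ of size at most $n$. Partition $A$, $B$ and $F$ accordingly, and put $\Gamma=(\Sigma-I)^{1/2}(\Sigma+I)^{-1/2}$ and $\Lambda=(\Sigma+I)\Gamma$, so that $\Lambda\Gamma=\Sigma-I$. Consider
\[
 \tilde A=\diag(A,\Gamma A_{11}\Gamma),\quad
 \tilde B=\begin{bmatrix}F_1\\F_2\\\Gamma F_1\end{bmatrix},\quad
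 \tilde C^T=\begin{bmatrix}F_1\\F_2\\-\Gamma F_1\end{bmatrix},\quad
 Q=\begin{bmatrix}\Sigma&0&-\Lambda\\0&I&0\\-\Lambda&0&\Sigma\end{bmatrix}.
\]
Then $Q\tilde B=\tilde C^T$. Moreover, $\tilde AQ+Q\tilde A+\tilde C^T\tilde C=0$. Indeed, the leading $N\times N$ block of this matrix is $AP_0+P_0A+FF^T$, and its last block column consists of $-R_1\Gamma$, $-R_2\Gamma$ and $\Gamma R_1\Gamma$, where
\[
 R_1=A_{11}\Sigma+\Sigma A_{11}+F_1F_1^T=0,\qquad R_2=A_{21}\Sigma+A_{21}+F_2F_1^T=0 .
\]
These two identities imply that $\tilde C(sI-\tilde A)^{-1}\tilde B-I$ is unitary on the imaginary axis. Its leading $m\times m$ block is $G-\hat G$ for the relaxation system
\[
 \hat G(s)=D+I+B_1^T\Gamma\,(sI-\Gamma A_{11}\Gamma)^{-1}\Gamma B_1 ,
\]
so $\|G-\hat G\|_{\Hinf}\le1$.

Undoing the scaling, we have a model $\hat G_\gamma(s)=D+\gamma I+\sum_i\hat b_i\hat b_i^T/(s+\hat\lambda_i)$ with at most $n$ terms, $0<\hat\lambda_i\le\|A\|$, and error at most $\gamma$. Let $\gamma$ decrease to $\|G-G_\rr\|_{\Hinf}$. The values $\hat G_\gamma(0)$ stay bounded, and hence so do the quotients $\|\hat b_i\|^2/\hat\lambda_i$. Along a subsequence all $\hat b_i$ and $\hat\lambda_i$ converge, and $\hat b_i\to0$ whenever $\hat\lambda_i\to0$. For $s=\iu\omega\neq0$, the models thus converge to a relaxation system of order at most $n$. It satisfies the claimed bound, at $\omega=0$ by continuity.
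\end{proof}

\subsection{Error in the $\Htwo$-norm}
We need a matrix version of Lemma~\ref{lem:cs}-ii) in the Frobenius norm $\|\cdot\|_{\rm F}$. It concerns the class of complex symmetric matrices studied in \cite{Hig}.

\begin{lem}\label{lem:mat}
Let $H=H_1+\iu H_2$ with real symmetric positive definite $H_1,H_2\in\R^{N,N}$. Let $U$ and $F$ be real matrices with $N$ rows, $U$ of full column rank. Then
\[
 \|F^THU\,(U^THU)^{-1}U^THF\|_{\rm F}\le\|F^THF\|_{\rm F}.
\]
\end{lem}
\begin{proof}
The left-hand side depends on $U$ only through its range. By simultaneous diagonalization we may choose its columns $u_i$ such that $U^TH_1U=\diag(c_i)$ and $U^TH_2U=\diag(s_i)$, where $c_i=\cos\phi_i$, $s_i=\sin\phi_i$ and $0<\phi_i<\pi/2$. Put $f_i=F^TH_1u_i/\sqrt{c_i}$ and $h_i=F^TH_2u_i/\sqrt{s_i}$. Bessel's inequality gives
\begin{equation}\label{eq:bessel}
 \sum_if_if_i^T\preceq F^TH_1F,\qquad\sum_ih_ih_i^T\preceq F^TH_2F .
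\end{equation}
The matrix to be estimated is $\sum_ie^{-\iu\phi_i}y_iy_i^T$ with $y_i=\sqrt{c_i}f_i+\iu\sqrt{s_i}h_i$. Its squared norm is
\[
 \sum_{i,j}\mathrm{Re}\big(e^{-\iu(\phi_i-\phi_j)}(y_j^*y_i)^2\big).
\]
Fix $i,j$, and write $\phi=\phi_i-\phi_j$ and $y_j^*y_i=\xi+\iu\eta$ with real $\xi,\eta$. Then $\xi=\sqrt{c_ic_j}\,f_i^Tf_j+\sqrt{s_is_j}\,h_i^Th_j$ and $\cos\phi=c_ic_j+s_is_j>0$. Therefore
\[
 \mathrm{Re}\big(e^{-\iu\phi}(\xi+\iu\eta)^2\big)=\frac{\xi^2-(\xi\sin\phi-\eta\cos\phi)^2}{\cos\phi}\le\frac{\xi^2}{\cos\phi}\le(f_i^Tf_j)^2+(h_i^Th_j)^2
\]
by the Cauchy--Schwarz inequality. The sum of the right-hand sides is $\|\sum_if_if_i^T\|_{\rm F}^2+\|\sum_ih_ih_i^T\|_{\rm F}^2$. By \eqref{eq:bessel}, this is at most $\|F^TH_1F\|_{\rm F}^2+\|F^TH_2F\|_{\rm F}^2=\|F^THF\|_{\rm F}^2$.
\end{proof}

The model in part ii) is the projection onto the steady-states of a signal generator with the mirrored poles of the \acro{ROM}, as in a one-sided step of the iteration of \cite{GAB}. The all-pass factorization \eqref{eq:split} below is known from the analysis of the ADI iteration \cite{WP}.

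\begin{proof}[Proof of Theorem~\ref{thm:mimo}-ii)]
We may assume that the \acro{ROM} is controllable and that $A_\rr+A_\rr^T+B_\rr B_\rr^T=0$. Then $\Theta(s)=I-B_\rr^T(sI-A_\rr)^{-1}B_\rr$ is unitary on the imaginary axis, all poles of $\Theta^{-1}$ lie in the open right half-plane, and
\[
 (sI-A_\rr)^{-1}B_\rr\,\Theta^{-1}=(sI+A_\rr^T)^{-1}B_\rr .
\]
Let $\Pi$ solve the Sylvester equation $A\Pi+BB_\rr^T=-\Pi A_\rr^T$, and put $F=B-\Pi B_\rr$ and $M=sI-A$. From $M\Pi=\Pi(sI-A_\rr)+FB_\rr^T$ we get
\begin{equation}\label{eq:split}
 M^{-1}B=\Pi\,(sI-A_\rr)^{-1}B_\rr+M^{-1}F\,\Theta .
\end{equation}
Write $\simeq$ for equality up to a strictly proper function with all poles in the open right half-plane. Then $M^{-1}B\Theta^{-1}\simeq M^{-1}F$ and $(G_\rr-D)\Theta^{-1}\simeq0$. Using the first relation also in transposed form,
\[
 \Theta^{-T}(G-G_\rr)\Theta^{-1}\simeq\Theta^{-T}B^TM^{-1}F\simeq F^TM^{-1}F=:Z .
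\]
Strictly proper stable and antistable functions are orthogonal on the imaginary axis. Hence $\|Z\|_{\Htwo}\le\|G-G_\rr\|_{\Htwo}$.

Let $[V,U]$ be an orthogonal matrix such that $V$ spans the range of $\Pi$. The model $\hat G=D+B^TV(V^TMV)^{-1}V^TB$ is a relaxation system of order at most $n$. If $U$ is empty, then $\hat G=G$. Otherwise, for $s=\iu\omega$, we have $G-\hat G=B^TRB$ with
\[
 R=M^{-1}-V(V^TMV)^{-1}V^T=M^{-1}U(U^TM^{-1}U)^{-1}U^TM^{-1}.
\]
The two expressions for $R$ agree on the ranges of $MV$ and $U$, which together span $\C^N$. Since $R=R^T$ and $RM\Pi=0$, equation \eqref{eq:split} gives $G-\hat G=\Theta^TF^TRF\,\Theta$. For $\omega<0$, the matrix $M^{-1}$ has positive definite real and imaginary parts. Lemma~\ref{lem:mat} thus yields $\|(G-\hat G)(\iu\omega)\|_{\rm F}\le\|Z(\iu\omega)\|_{\rm F}$, and the same holds for $\omega>0$ by conjugation. Integration over $\omega$ completes the proof.
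\end{proof}

\section{Illustration}\label{sec:ex}
\acro{BT} preserves the relaxation structure \cite{LST}, yet it need not be admissible. We carry out the construction of Theorem~\ref{thm:main} for
\[
 A=-\begin{bmatrix}1&2.4&3\\2.4&6&8\\3&8&12\end{bmatrix},\qquad b=c^T=\sqrt6\begin{bmatrix}1\\2\\2\end{bmatrix},\qquad d=0 .
\]
This system is balanced, with both Gramians equal to $\diag(3,2,1)$. For $n=1$, \acro{BT} gives $G_\rr(s)=6/(s+1)$, and, exactly,
\[
 G(s)-G_\rr(s)=\frac{48\,(s^3+0.3s^2+0.165s+0.01)}{(s+1)(s^3+19s^2+11.24s+0.08)} .
\]
As $0.3\cdot0.165>0.01$, the numerator is a Hurwitz polynomial. The only zero in $\HH$ is the simple one at infinity, whereas admissibility requires three. So the \acro{BT} model is dominated with a factor less than one.

The remaining numbers are rounded. The poles of the \acro{FOM} are $-0.0072$, $-0.604$ and $-18.39$. The roots picked in the two gaps are the zero $-0.0669$ of the error and the pole $-1$ of the \acro{ROM}. This leaves $-0.1165\pm0.3685\,\iu$ and $\infty$. Matching moments at the reflected nodes $0.1165\pm0.3685\,\iu$ and at $\infty$ gives
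\[
 \hat G(s)=\frac{7.837}{s+1.252},\qquad
 \Delta(s)=0.962\;\frac{s^2-0.2331s+0.1494}{s^2+0.2331s+0.1494}\cdot\frac{(s+0.0833)(s+1)}{(s+0.0669)(s+1.252)} .
\]
Hence $\theta\approx0.962$. The error of $\hat G$ is at least $3.8\%$ smaller than that of \acro{BT} for every input and every $T$. For $u(t)=\cos(0.4\,t)$, its steady-state error is about $20\%$ smaller.

\section*{Conclusion}
For single-input single-output relaxation systems with zero initial conditions, we identified the reduced models that cannot be improved for all inputs and time horizons at once. They are the models that match $2n+1$ moments in the closed right half-plane, infinity included, and every other model of order $n$ is strictly dominated by one of them. For this class of systems, adapting a \acro{ROM} to a simulation setup therefore amounts to choosing the nodes. With several inputs and outputs, the relaxation structure can be kept without loss in the $\Hinf$-norm and in the $\Htwo$-norm.

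Two questions remain open. Our scalar construction uses the zeros of the error system, and we have not addressed how to find the few relevant ones efficiently when $N$ is large. We also do not know whether Theorem~\ref{thm:mimo} extends to finite time intervals or to general scalar frequency weights.

\end{document}
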